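# One Direction per Gradient: Derivative Gaussian Process Conditioning in Nearly Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Gaussian process (GP) on values and gradients at $m$ inputs in $d$ dimensions is a linear problem of order $m(d+1)$. Seung and Katzfuss showed that $m^2$ directional derivatives determine the conditional law of a target value, provided the gradient noise is matched to the kernel metric. Their method takes $\mathcal O(dm^2+m^6)$ time. We improve both the hypothesis and the cost. First, for every radial kernel, an exact reduction to $m^2$ statistics holds under an arbitrary gradient noise covariance. Second, for Matérn kernels of smoothness $1<\nu\le2$, we compute one direction per gradient that reproduces the full conditional up to expected KL divergence $\varepsilon$, in $\tilde{\mathcal O}((dm^2+m^3)\log(1/\varepsilon))$ time and $\tilde{\mathcal O}(dm+m^2)$ memory. Up to logarithms, this is the cost of a dense GP that ignores the gradients. The bound allows arbitrary distinct inputs and arbitrary diagonal noise, including none, and the input separation enters only polylogarithmically. For Matérn-5/2, the time is multiplied by at most the inverse square root of the separation.

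## 1 Introduction

Simulators with adjoint solvers or automatic differentiation return a gradient together with each function value. A GP surrogate can condition on both, but every input then contributes $d+1$ observations. Dense conditioning is therefore expensive even inside a Vecchia approximation [19], where each target uses only $m$ reference inputs.

The TERA method of Seung and Katzfuss [1] removes $d$ from the factorization. Their Proposition 1 states that, for a radial kernel and exact or metric-matched gradients, the target depends on the gradients only through $m^2$ directional derivatives. They name two limitations. The reduced system costs $\mathcal O(m^6)$ to factor, and exact reductions for general gradient noise are left open. Their later method LITE [2] reaches $\mathcal O(dm^2+m^3)$ time with two fixed directions per gradient, but its error is set by the input geometry and cannot be prescribed.

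One direction per gradient is always enough in principle, since the kriging weights themselves provide such directions. The difficulty is to compute those weights. The covariance matrix can be arbitrarily ill-conditioned, and the standard multiscale constructions for such problems have constants that grow exponentially with $d$. We give a multiscale construction that loses only logarithmic factors.

Our contributions are as follows.

- We extend the exact reduction of [1] to arbitrary gradient noise, which may be anisotropic, heteroscedastic, or correlated across inputs (Proposition 1).
- We bound the Matérn value-and-gradient precision matrix by an energy built from $\tilde{\mathcal O}(m)$ Taylor remainders. The bound holds for every input configuration in every dimension (Proposition 2).
- We use this bound to evaluate the full-gradient conditional to any accuracy. For $1<\nu\le 2$, the $m^6$ term in the time becomes $\tilde{\mathcal O}(m^3)$ and the $m^4$ term in the memory becomes $\tilde{\mathcal O}(m^2)$. Smoother Matérn kernels incur an explicit extra factor in time (Theorem 1).

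## 2 Related Work

**Gradient reduction.** TERA [1] and LITE [2] are the closest works. LITE is proved exact for compound-symmetric configurations, and [2] characterizes its error elsewhere. Wu et al. [5] earlier kept one directional derivative per query in Bayesian optimization. Our directions are instead chosen to meet a given tolerance on any configuration.

**Structured solvers.** De Roos et al. [3] write the gradient covariance as a Kronecker product plus a low-rank term, and Proposition 1 is a short consequence of that structure. Matrix-vector products cost $\mathcal O(dm^2)$ [3, 4]. Running conjugate gradients to termination on TERA's reduced system therefore already takes $\mathcal O(dm^2+m^5)$ time, and we count this as prior art. Accelerated block coordinate descent [6] gives $\tilde{\mathcal O}(dm^2\lambda_{\min}^{-1/2})$ time per digit, where $\lambda_{\min}$ is the least eigenvalue of the data covariance. For exact data, this grows polynomially as two inputs approach each other. Our solver uses the restart idea of variance-reduced stochastic gradient methods [7], an inverse-Hessian potential of the kind used in [8], and the Laplacian solver of Kyng and Sachdeva [9].

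**Extension of jets.** Bounding a precision matrix by Taylor remainders is an extension problem in the sense of Whitney [10]. Sparse formulas for Sobolev trace norms are known with dimension-dependent constants [11, 12]. Like Lee and Naor [13], we replace Whitney cubes by metric partitions, which we obtain by ball growing [14]. The cost of the resulting partition of unity is controlled by a derivative version of Vybíral's variant of the Schur product theorem [15]; see also [16].

## 3 Preliminaries

### 3.1 Derivative GP Observation Model

We subtract the prior mean and absorb the isotropic or ARD metric into the coordinates. Thus $f$ is a centered GP on $\mathbb R^d$ with a nonconstant $C^2$ kernel $k(x,x')=\kappa(|x-x'|^2)$, normalized so that $\kappa(0)=1$. The target $x_0$ and the reference inputs $x_1,\dots,x_m$ are distinct, and
$$D=[x_1-x_0,\dots,x_m-x_0]\in\mathbb R^{d\times m}.$$

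Let $y_a=f(x_a)+\epsilon_a^y$ and $g_a=\nabla f(x_a)+\epsilon_a^g$, and stack these over $a=1,\dots,m$ as $y$ and $g$. The errors $\epsilon_0^y,\dots,\epsilon_m^y$ and the vector $\epsilon^g\sim\mathcal N(0,N_g)$ are centered Gaussian and independent of each other and of $f$. Zero variances are allowed, so $y_0$ may be the latent value. The metric-matched noise of [1] is the case $N_g=\sigma_g^2I$.

A *jet* is a vector $\xi=(\xi_a^0,\xi_a^1)_{a=1}^m$ with $\xi_a^0\in\mathbb R$ and $\xi_a^1\in\mathbb R^d$. We call the indices $a$ *sites*, and we identify a function with the jet of its values and gradients. Let $K$ be the covariance of the jet of $f$, let $N$ be the covariance of the noise in the same ordering, and put $\Sigma=K+N$. We write $\|u\|_M^2=u^\top Mu$.

### 3.2 Matérn Kernels and Resolution

The Matérn kernel of smoothness $\nu>1$ is the Gaussian mixture
$$k(x,x')=\int_0^\infty e^{-t|x-x'|^2}\,\pi(dt),\qquad \pi(dt)\propto t^{-\nu-1}e^{-\nu/(2t)}\,dt. \tag{1}$$
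The probability measure $\pi$ has a finite mean, and $\pi([T,2T])\ge c_\nu T^{-\nu}$ for $T\ge1$.

Let $h_0$ be the least distance between two of $x_0,\dots,x_m$, and let $\sigma^2=\lambda_{\min}(N)\ge0$. Define
$$h=\min\{1,\max(h_0,\sigma^{1/(\nu-1)})\},\qquad \beta=\min(\nu,2),\qquad \Phi=h^{-(\nu-\beta)}.$$
In particular, $\Phi=1$ when $\nu\le2$.

For a failure probability $\zeta\in(0,1/2)$, set $L=\lceil L_0+\log(md/(h\zeta))\rceil$, where $L_0$ is a sufficiently large constant depending on $\nu$. All implied constants depend only on $\nu$, and $\tilde{\mathcal O}$ hides a factor $L^{\mathcal O(1)}$. Costs count real arithmetic operations and evaluations of $\kappa,\kappa',\kappa''$.

## 4 Methods

### 4.1 Exact Reduction under Arbitrary Gradient Noise

Under unmatched noise, gradient components orthogonal to the columns of $D$ carry information about the noise in the remaining components. The remedy is to filter the gradients before projecting them. Appendix A contains all proofs.

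**Proposition 1 (Exact reduction for any gradient noise).** *Let $k$ be any kernel as in Section 3.1, let $N_g\succeq0$ be arbitrary, and let $d>m$. Put*
$$A=\big[-2\kappa'(|x_a-x_c|^2)\big]_{a,c=1}^m,\qquad B=A\otimes I_d+N_g.$$
*Then $B\succ0$, and the statistic $q=(I_m\otimes D^\top)B^{-1}g\in\mathbb R^{m^2}$ satisfies*
$$p(y_0\mid y,g)=p(y_0\mid y,q).$$

For $d\le m$, the vector $g$ already has at most $m^2$ entries. For matched noise,
$$q=\big((A+\sigma_g^2I)^{-1}\otimes I_m\big)(I_m\otimes D^\top)g$$
is an invertible transform of TERA's statistic, which recovers [1, Proposition 1].

The filter cannot be dropped in general. For $m=1$, the kriging weight of $g_1$ is a multiple of $B^{-1}D$, which is parallel to $D$ only if $D$ is an eigenvector of $N_g$.

### 4.2 A Sparse Multiscale Bound on the Precision

From here on the kernel is Matérn. We begin by clustering the sites at dyadic scales. Put
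$$r=\lfloor\log_2m\rfloor+1,\qquad J=\lceil\log_2(1/h)\rceil+1,\qquad s_j=2^{-j},\qquad \rho_j=\frac{s_j}{2r}.$$

**Lemma 1 (Colored clusters, after [14]).** *For each $1\le j\le J$, the sites can be partitioned into a family $\mathcal C_j$ of clusters, each with a center $c(C)\in C$ and one of $r$ colors, so that:*

1. *Clusters of the same color are more than $2\rho_j$ apart.*
2. *The set $C^+$ of sites within distance $\rho_j$ of $C$ lies within distance $s_j$ of the center of $C$.*

*Given the pairwise distances, this takes $\mathcal O(rm^2)$ time.*

By the first property, each site belongs to at most $r$ of the sets $C^+$ at a given level.

We now define linear maps $R_e$ from jets to $\mathbb R^{d+1}$. Each site $a$ has a *root block* $R_a\xi=(\xi_a^0,\xi_a^1)$. Each triple $e=(j,C,a)$ with $C\in\mathcal C_j$ and $a\in C^+$ has a *Taylor block*
$$R_e\xi=s_j^{-\beta}\Big(\xi_a^0-\xi_c^0-(x_a-x_c)^\top\xi_c^1,\ \ s_j(\xi_a^1-\xi_c^1)\Big),\qquad c=c(C).$$
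Let $\mathcal E$ index all blocks, so that $|\mathcal E|\le m(1+rJ)=\tilde{\mathcal O}(m)$. Stack the blocks into a matrix $R$ and set
$$\Omega=R^\top R\succeq I.$$

**Proposition 2 (Multiscale precision bound).** *For every $\nu>1$, every $d$, and every configuration of inputs,*
$$\|R_eKR_e^\top\|\le L^2\quad(e\in\mathcal E),\qquad\qquad \Sigma^{-1}\preceq L^{\mathcal O(1)}\Phi^2\,\Omega. \tag{2}$$

The first inequality says that each normalized Taylor remainder has small variance. The second is the main step. It says that any jet with small remainders on these few pairs of sites has a small Mahalanobis norm under the GP.

### 4.3 Prediction and Computational Complexity

The matrix $\Omega$ is the identity, plus a graph Laplacian in each gradient coordinate, plus a term of rank $\tilde{\mathcal O}(m)$. It can therefore be inverted quickly.

**Lemma 2 (Fast shifted inverses).** *Let $\Psi\succeq0$ be diagonal and let $e^{-\mathcal O(L)}\le\theta\le1/2$. In expected time $\tilde{\mathcal O}(dm^2+m^3)$ one can build a symmetric operator $Z_\Psi$ such that, with probability at least $1-\zeta/4$,*
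$$(1-\theta)(\Omega+\Psi)^{-1}\preceq Z_\Psi\preceq(\Omega+\Psi)^{-1}.$$
*The memory used and the time to apply $Z_\Psi$ are $\tilde{\mathcal O}(dm+m^2)$ in expectation.*

Our solver runs a preconditioned iteration in which each product with $K$ is replaced by an unbiased estimate involving one random block. Such an estimate costs $\tilde{\mathcal O}(dm+m^2)$, and $\tilde{\mathcal O}(m)$ steps give a good preconditioner for $\Sigma$.

**Theorem 1 (One direction per gradient).** *Let the kernel be Matérn with $\nu>1$, let $N\succeq0$ be any diagonal matrix, and let $\varepsilon\in(0,1/2)$. There is a randomized algorithm with expected cost*
$$\tilde{\mathcal O}\big(\Phi\,(dm^2+m^3)\log(1/\varepsilon)\big)\ \text{ time},\qquad \tilde{\mathcal O}(dm+m^2)\ \text{ memory},$$
*that performs either of the following tasks with probability at least $1-\zeta$.*

*(a) Given $b$, it returns $\tilde u$ with $\|\tilde u-\Sigma^{-1}b\|_\Sigma\le\varepsilon\|\Sigma^{-1}b\|_\Sigma$.*

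*(b) It returns directions $w_1,\dots,w_m\in\mathbb R^d$, independent of the observations, and the mean and variance of $p(y_0\mid y,\tilde q)$, where $\tilde q=(w_a^\top g_a)_{a=1}^m$ and*
$$\mathbb E_{y,g}\,\mathrm{KL}\big(p(y_0\mid y,g)\,\|\,p(y_0\mid y,\tilde q)\big)\le\varepsilon.$$

**Kernels and noise.** For Matérn-3/2 we have $\Phi=1$. For Matérn-5/2,
$$\Phi=\max\{1,\min(h_0^{-1/2},\sigma^{-1/3})\},$$
so a noise floor $\sigma^2=10^{-3}$ gives $\Phi\le\sqrt{10}$ for all inputs.

Diagonal noise includes ARD kernels with iid noise in the original coordinates, a case excluded from the exactness result of [1]. If the gradient errors are independent across inputs and share one full covariance matrix, a single rotation of the data makes $N$ diagonal. For matched noise, one may first project onto $\operatorname{col}(D)$ as in [1], after which $d$ enters only through an additive $\mathcal O(dm^2)$.

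**Computational complexity.** The table compares the cost per target. For $\nu>2$, multiply the time in the last row by $\Phi$.

| Method | Gradient statistics | Gradient noise | Time | Memory | Expected KL |
|---|---|---|---|---|---|
| TERA [1] | $m^2$ | matched | $\mathcal O(dm^2+m^6)$ | $\mathcal O(dm^2+m^4)$ | $0$ |
| TERA with conjugate gradients [1, 3] | $m^2$ | matched | $\mathcal O(dm^2+m^5)$ | $\mathcal O(dm+m^2)$ | $0$ |
| LITE [2] | $2m$ | matched | $\mathcal O(dm^2+m^3)$ | $\mathcal O(dm+m^2)$ | set by the geometry |
| Theorem 1, $\nu\le2$ | $m$ | any diagonal | $\tilde{\mathcal O}((dm^2+m^3)\log\frac1\varepsilon)$ | $\tilde{\mathcal O}(dm+m^2)$ | $\le\varepsilon$ |

For a Vecchia likelihood with $n$ factors, apply part (b) to each factor with parameters $\varepsilon/n$ and $\zeta/n$. The expected conditional log-likelihood is then within $\varepsilon$ of its full-gradient counterpart. Taking $m=n$ gives the derivative GP posterior with no Vecchia approximation, in $\tilde{\mathcal O}(\Phi(dn^2+n^3))$ time per digit and per right-hand side.

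## 5 Discussion and Limitations

Proposition 1 is exact and covers all radial kernels, but it does not itself lower the cost. Theorem 1 lowers the cost, but it is randomized, works to a tolerance, and requires a Matérn kernel. It does not cover the squared exponential kernel. For $\nu>2$, the factor $\Phi$ arises because Taylor blocks annihilate affine functions but not quadratics. We do not know whether it can be removed.

The results are asymptotic and assume exact arithmetic. The logarithmic factors are large and have not been optimized. We report no experiments and claim no speedup at small sizes such as $m=20$.

## 6 Conclusions

Exact target-specific gradient reduction needs no assumption on the gradient noise covariance. For Matérn kernels with $1<\nu\le2$ and diagonal noise, the full-gradient conditional can also be evaluated to any accuracy at nearly the cost of dense function-only conditioning, in any dimension and on any set of distinct inputs.

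## Appendix A: Proofs for Section 4

We use throughout that $m,d,1/h,1/\zeta\le e^L$, that $r,J\le2L$, and that $h/4\le s_J\le h/2$. Inequalities that hold for large $L$ are ensured by the choice of $L_0$.

### A.1 Proof of Proposition 1

For $\delta=x_a-x_c$, differentiation gives
$$\operatorname{Cov}(\nabla f(x_a),f(x_c))=2\kappa'\delta,\qquad \operatorname{Cov}(\nabla f(x_a),\nabla f(x_c))=-2\kappa'I_d-4\kappa''\delta\delta^\top. \tag{3}$$
The derivatives are evaluated at $|\delta|^2$, and the last term is zero when $a=c$. Every such $\delta$ lies in $\operatorname{col}(D)$.

We first show that $A\succ0$. Choose a unit vector $v\perp\operatorname{col}(D)$. By (3), $A$ is the covariance of $(v^\top\nabla f(x_a))_a$. If $\varrho$ denotes the spectral measure of $k$, then
$$u^\top Au=\int(v^\top\omega)^2|F(\omega)|^2\,\varrho(d\omega),\qquad F(\omega)=\sum_au_ae^{i\omega^\top(x_a-x_0)}.$$
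The measure $\varrho$ is rotation invariant and is not concentrated at $0$. So if $u^\top Au=0$, then $F$ vanishes on some sphere of positive radius about $0$. Since $F$ is constant in the direction $v$, it vanishes on the enclosed ball. By analyticity $F\equiv0$, and hence $u=0$. Thus $A\succ0$ and $B\succ0$.

Now write $\mathbb E[y_0\mid y,g]=\alpha^\top y+w^\top g$. The normal equations give
$$Bw=\operatorname{Cov}(g,y_0)-\operatorname{Cov}(g,y)\alpha-(\operatorname{Cov}(g)-B)w.$$
By (3), all three terms lie in $\operatorname{col}(I_m\otimes D)$. Hence $w=B^{-1}(I_m\otimes D)\gamma$ for some $\gamma$, and $w^\top g=\gamma^\top q$. Therefore $y_0$ is a linear function of $(y,q)$ plus a Gaussian residual independent of $(y,g)$. The two conditional laws coincide. ∎

### A.2 Proof of Lemma 1

Use one round per color. At the start of a round, all uncolored sites are available. Pick an available center, and let $B_i$ be the set of available sites within distance $2i\rho_j$ of it. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$. Since $2^r>m$, we have $i\le r-1$.

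Make $B_i$ a cluster of the current color, and make all of $B_{i+1}$ unavailable for the rest of the round. Repeat until no site is available.

Later clusters of the same round are more than $2\rho_j$ from $B_i$. The set $B_i^+$ lies within $(2r-1)\rho_j\le s_j$ of the center. Each round colors at least half of the uncolored sites, so $r$ rounds suffice. There are at most $m$ centers, and each costs $\mathcal O(rm)$ time. ∎

### A.3 Proof of Proposition 2

Let $G_t$ be the jet covariance of the kernel $e^{-t|x-x'|^2}$, so that $K=\int G_t\,\pi(dt)$. With $\delta=x_a-x_c$ and $u=t|\delta|^2$, the $(a,c)$ block of $G_t$ is
$$e^{-u}\begin{pmatrix}1&2t\delta^\top\\-2t\delta&2tI-4t^2\delta\delta^\top\end{pmatrix}.$$
If the gradient coordinates are divided by $\sqrt{2t}$, the diagonal blocks become identities and the $(a,c)$ block has norm at most
$$(1+\sqrt{2u}+2u)e^{-u}\le6e^{-u/2}. \tag{4}$$
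For $t\ge1$, the unscaled block therefore has norm at most $12te^{-u/2}$. Also $\|G_t\|\le m\max(1,2t)$ for all $t\ge0$.

#### The variance of a block

Consider a Taylor block at scale $s$, so that $|\delta|\le s\le1$. Let $\omega\sim\mathcal N(0,2tI)$ and let $v$ be a unit vector. Under $G_t$, the scalar part of $s^\beta R_e\xi$ and the $v$-component of its vector part have variances
$$\mathbb E|e^{i\omega^\top\delta}-1-i\omega^\top\delta|^2\qquad\text{and}\qquad s^2\,\mathbb E\big[(v^\top\omega)^2|e^{i\omega^\top\delta}-1|^2\big].$$
Each is at most $12\min(ts^2,t^2s^4)$. By (1),
$$\int\min(ts^2,t^2s^4)\,\pi(dt)=\mathcal O\Big(s^4+s^4\!\int_1^{s^{-2}}\!t^{1-\nu}dt+s^2\!\int_{s^{-2}}^\infty\! t^{-\nu}dt\Big)=\mathcal O(Ls^{2\beta}).$$
Thus $\|R_eKR_e^\top\|=\mathcal O(L)\le L^2$. For a root block, the norm is $\max(1,2\int t\,d\pi)=\mathcal O(1)$. This proves the first half of (2).

#### A crude lower bound

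The next lemma uses the mixture representation in the spirit of [17]. It will absorb exponentially small errors.

**Lemma 3.** $\ \Sigma\succeq L^{-\mathcal O(1)}h^{2\nu}\,I_m\otimes\operatorname{diag}(1,h^{-2}I_d)\succeq e^{-\mathcal O(L)}I.$

*Proof.* If $h\le\sigma^{1/(\nu-1)}$, then $N\succeq h^{2\nu-2}I$, which suffices. Otherwise $h\le h_0$. For $t\ge T=L^2/h^2$, the bound (4) is at most $6e^{-L^2/2}\le1/(2m)$ off the diagonal. Block diagonal dominance gives $G_t\succeq\frac12I_m\otimes\operatorname{diag}(1,2tI_d)$. Integrate this over $[T,2T]$ against $\pi$. ∎

#### A Schur product for jets

Multiply jets by the Leibniz rule,
$$(\xi\eta)_a=(\xi_a^0\eta_a^0,\ \xi_a^0\eta_a^1+\eta_a^0\xi_a^1),$$
and write this as $\xi\eta=\mathsf P(\xi\otimes\eta)$. For symmetric matrices $M,M'$ on the jet space, define
$$M\star M'=\mathsf P(M\otimes M')\mathsf P^\top,\qquad (\operatorname{dg}M)_a=(M_{aa}^{00},\,2M_{aa}^{10}).$$
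Here $M_{aa}^{00}$ and $M_{aa}^{10}$ are the value-value and gradient-value parts of the $a$th diagonal block. Then $\xi\xi^\top\star\eta\eta^\top=(\xi\eta)(\xi\eta)^\top$ and $\operatorname{dg}(\xi\xi^\top)=\xi^2$. The *support* of $M$ is the set of sites whose block row is nonzero. We need the following properties.

- By expansion into rank-one terms, $\star$ is commutative and associative and preserves positive semidefiniteness. It is therefore monotone on positive semidefinite matrices. The support of $M\star M'$ lies in the intersection of the two supports.
- The map $\operatorname{dg}$ is linear, $\operatorname{dg}(M\star M')=\operatorname{dg}M\cdot\operatorname{dg}M'$, and $\operatorname{dg}I=\operatorname{dg}G_t=1$, the jet of the constant function.
- The rows of $\mathsf P$ are orthogonal and have squared norm at most $2$. Hence $\|M\star M'\|\le2\|M\|\|M'\|$.
- The product of two independent centered processes has the product kernel. Hence $G_t\star G_{t'}=G_{t+t'}$. The unit for $\star$ is $G_0$.

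The following lemma extends [15, Theorem 1] to jets. Its constant counts sites, although the rank of $M$ may be $d+1$ times larger.

**Lemma 4.** *If $M\succeq0$ is supported on a set of $l$ sites, then $(\operatorname{dg}M)(\operatorname{dg}M)^\top\preceq l\,M\star M$.*

*Proof.* Write $M=XX^\top$, where $X$ has columns $\xi_1,\xi_2,\dots$. The value rows of $X$ span a space of dimension at most $l$. After multiplying $X$ on the right by an orthogonal matrix, we may assume that all value entries of $\xi_i$ vanish for $i>l$. The Leibniz rule gives $\xi_i^2=0$ for these $i$, so $\operatorname{dg}M=\sum_{i\le l}\xi_i^2$. By Cauchy–Schwarz,
$$(\operatorname{dg}M)(\operatorname{dg}M)^\top\preceq l\sum_{i}\xi_i^2(\xi_i^2)^\top\preceq l\sum_{i,i'}(\xi_i\xi_{i'})(\xi_i\xi_{i'})^\top=l\,M\star M.\qquad∎$$

#### A partition of unity

**Lemma 5.** *For $1\le j\le J$, let $t_j=rL^5s_j^{-2}$. There are matrices $M_C\succeq0$, for $C\in\mathcal C_j$, with $M_C$ supported in $C^+$ and*
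$$\sum_C\operatorname{dg}M_C=1,\qquad \sum_CM_C\preceq G_{t_j}+e^{-L^2}I.$$

*Proof.* Put $t=t_j/r$ and $\lambda=24mt\,e^{-t\rho_j^2/2}$. Here $t=e^{\mathcal O(L)}$ and $t\rho_j^2/2\ge L^3/32$. Obtain $G'$ from $G_t$ by setting to zero all blocks between sites more than $\rho_j$ apart. By (4), $\|G'-G_t\|\le\lambda/2$. So $\tilde G=(G'+\lambda I)/(1+\lambda)$ satisfies
$$0\prec\tilde G\preceq G_t+2\lambda I,\qquad\operatorname{dg}\tilde G=1.$$

Let $F_C=\tilde G_{\cdot C}\tilde G_{CC}^{-1}\tilde G_{C\cdot}$. It is positive semidefinite and supported in $C^+$. The blocks of $\tilde G$ between distinct clusters of one color vanish. Consequently
$$H_i=\tilde G-\sum_{C\text{ of color }i}F_C$$
is the Schur complement of $\tilde G$ with respect to the sites of color $i$, padded with zeros. It is positive semidefinite and its support avoids those sites. Every site has a color, so $H_1\star\dots\star H_r=0$.

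For $C$ of color $i$, define
$$M_C=H_1\star\dots\star H_{i-1}\star F_C\star\tilde G^{\star(r-i)}.$$
Summing first within each color and then over $i$ gives a telescoping sum, so $\sum_CM_C=\tilde G^{\star r}$. This proves the first identity.

For the second, expand $(G_t+2\lambda I)^{\star r}$. The terms other than $G_{t_j}$ have total norm at most $2\lambda(8mt)^r\le e^{-L^3/32+\mathcal O(L^2)}\le e^{-L^2}$. ∎

Write $\chi_C=\operatorname{dg}M_C$ and $|\xi|_{a,s}^2=(\xi_a^0)^2+s^2|\xi_a^1|^2$. At each site, the values of the $\chi_C$ are nonnegative and sum to $1$. Cauchy–Schwarz within a diagonal block of $M_C$ bounds the gradient of $\chi_C$ by $2\sqrt{2t_j+1}\le L^4/s_j$. Therefore
$$|\chi_C\,\xi|_{a,s}\le(1+L^4)\,|\xi|_{a,s}\qquad(C\in\mathcal C_j,\ s\le s_j). \tag{5}$$

The last lemma allows us to multiply this partition of unity by affine functions.

**Lemma 6.** *Fix a site $c$ and $s>0$, and let $\phi(x)=e^{-|x-x_c|^2/s^2}$.*

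*(i) Every affine function $p$ satisfies $(p\phi)(p\phi)^\top\preceq|p|_{c,s}^2\,G_{1/s^2}$.*

*(ii) For every $t'\ge L^2/(2s^2)$, there is a matrix $0\preceq U\preceq G_{t'}$ with $L^2\phi\operatorname{dg}U=1-(1-\phi)^{L^2}$.*

*Proof.* By the reproducing property, any $F$ in the RKHS of $e^{-t|x-x'|^2}$ has a jet satisfying $FF^\top\preceq\|F\|^2G_t$. For $t=1/s^2$, the function $p\phi$ is a combination of the representers of the value and the gradient at $x_c$. Its squared norm is $p(x_c)^2+s^2|\nabla p|^2/2$, which gives (i).

For (ii), let $t=1/(2s^2)$ and $\psi=\phi^{1/2}$. The function $\psi$ has norm $1$ in the RKHS with parameter $t$. So $H=G_t-\psi\psi^\top$ satisfies $0\preceq H\preceq G_t$ and $\operatorname{dg}H=1-\phi$. Take
$$U=L^{-2}\sum_{i=0}^{L^2-1}H^{\star i}\star G_{t'-it}$$
and sum the geometric series in $1-\phi$. ∎

#### The precision bound

Fix a jet $\xi$. Let $P_a(x)=\xi_a^0+(x-x_a)^\top\xi_a^1$ and $P_C=P_{c(C)}$. Add a level $0$ with a single cluster $C=C^+$ containing all sites, and set $P_C=0$, $M_C=G_0$, $\chi_C=1$ and $t_0=0$ there. Define
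$$E_j=\sum_{C\in\mathcal C_j}\sum_{a\in C^+}|P_a-P_C|_{a,s_j}^2,\qquad \xi^{(j)}=\sum_{C\in\mathcal C_j}\chi_CP_C.$$
Then $\xi^\top\Omega\xi=\sum_{j=0}^Js_j^{-2\beta}E_j$ and $\xi^{(0)}=0$. We bound each term of the decomposition
$$\xi=\sum_{j=1}^J(\xi^{(j)}-\xi^{(j-1)})+(\xi-\xi^{(J)}). \tag{6}$$

*Step 1: splitting an increment.* Fix $j\ge1$ and put $s=s_j$. In Steps 1 to 3, sums run over pairs $C\in\mathcal C_{j-1}$, $C'\in\mathcal C_j$. For each pair, let $p=P_{C'}-P_C$, $c=c(C')$ and $S=C^+\cap C'^+$, and let $\phi$ be as in Lemma 6. Both families $\chi$ sum to $1$, so
$$\xi^{(j)}-\xi^{(j-1)}=\sum\chi_C\chi_{C'}p=\eta+\eta',$$
where
$$\eta=\sum\eta_{CC'},\qquad \eta_{CC'}=\chi_C\chi_{C'}\big(1-(1-\phi)^{L^2}\big)p,\qquad \eta'=\sum\chi_C\chi_{C'}(1-\phi)^{L^2}p.$$
Write $p=(P_a-P_C)-(P_a-P_{C'})$. Since each site lies in at most $r$ enlarged clusters per level,
$$W:=\sum_{C,C'}\sum_{a\in S}|p|_{a,s}^2\le2r(E_{j-1}+E_j).$$

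*Step 2: the main term.* Let $T=L^7/s^2$. For $t\in[T,2T]$, define $t'$ by
$$t=2t_{j-1}+2t_j+2t'+s^{-2}.$$
Since $t_{j-1}\le t_j\le2L^6/s^2$, we have $t'\ge L^2/(2s^2)$. With $U$ from Lemma 6(ii),
$$\eta_{CC'}=L^2\operatorname{dg}(M_C\star M_{C'}\star U)\cdot p\phi.$$
The matrix $M_C\star M_{C'}\star U$ is supported in $S$. Lemmas 4 and 6 give
$$\eta_{CC'}\eta_{CC'}^\top\preceq L^4\,|S|\,|p|_{c,s}^2\ M_C^{\star2}\star M_{C'}^{\star2}\star G_{2t'+1/s^2}.$$
For $a\in S$ we have $|x_a-x_c|\le s$, so $|p|_{c,s}^2\le3|p|_{a,s}^2$. Hence $\sum|S|\,|p|_{c,s}^2\le3W$.

By Cauchy–Schwarz, inequalities $v_iv_i^\top\preceq\alpha_iX_i$ with $\alpha_i\ge0$ and $X_i\succeq0$ imply $(\sum v_i)(\sum v_i)^\top\preceq(\sum\alpha_i)\sum X_i$. Also $\sum_CM_C^{\star2}\preceq(\sum_CM_C)^{\star2}$. Combining these facts with Lemma 5,
$$\begin{aligned}\eta\eta^\top&\preceq3L^4W\,(G_{t_{j-1}}+e^{-L^2}I)^{\star2}\star(G_{t_j}+e^{-L^2}I)^{\star2}\star G_{2t'+1/s^2}\\&\preceq3L^4W\,\big(G_t+e^{-L^2+\mathcal O(L)}I\big)\ \preceq\ 3L^4W\,(G_t+\Sigma).\end{aligned}$$
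The second step uses that every factor has norm $e^{\mathcal O(L)}$, and the third uses Lemma 3.

The jet $\eta$ does not depend on $t$. Integrating over $[T,2T]$ against $\pi$ gives $c_\nu T^{-\nu}\eta\eta^\top\preceq6L^4W\,\Sigma$. Therefore
$$\|\eta\|_{\Sigma^{-1}}^2\le L^{\mathcal O(1)}s^{-2\nu}W.$$

*Step 3: the error term.* On $S$ we have $0\le1-\phi\le2/3$ and $s|\nabla\phi|\le1$. At most $r^2$ pairs contribute at any site. By (5), the Euclidean norm of $\eta'$ satisfies $|\eta'|^2\le e^{\mathcal O(L)}(2/3)^{2L^2}W$. Lemma 3 then gives $\|\eta'\|_{\Sigma^{-1}}^2\le W$. Together with Step 2,
$$\|\xi^{(j)}-\xi^{(j-1)}\|_{\Sigma^{-1}}^2\le L^{\mathcal O(1)}s_j^{-2\nu}(E_{j-1}+E_j).$$

*Step 4: the finest level.* At site $a$, the jet $\xi-\xi^{(J)}$ agrees with $\sum_{C\in\mathcal C_J}\chi_C(P_a-P_C)$, and at most $r$ terms are nonzero there. By (5), $\sum_a|\xi-\xi^{(J)}|_{a,s_J}^2\le L^{\mathcal O(1)}E_J$. Since $h/4\le s_J\le h$, the first inequality of Lemma 3 gives
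$$\|\xi-\xi^{(J)}\|_{\Sigma^{-1}}^2\le L^{\mathcal O(1)}s_J^{-2\nu}E_J.$$

Finally, apply Cauchy–Schwarz to the $J+1$ terms of (6), and use $s_j^{-2\nu}\le(4/h)^{2(\nu-\beta)}s_j^{-2\beta}$. This yields
$$\|\xi\|_{\Sigma^{-1}}^2\le L^{\mathcal O(1)}\sum_{j=0}^Js_j^{-2\nu}E_j\le L^{\mathcal O(1)}\Phi^2\,\xi^\top\Omega\xi.\qquad∎$$

### A.4 Proof of Lemma 2

We use the following result [9, Theorem 3.1]. Let $\mathsf L$ be the Laplacian of a connected, positively weighted multigraph with $n_V$ vertices and $n_E$ edges, and let $\delta>1$. In expected time $\mathcal O(\delta^2n_E\log^3n_V)$, one can compute a Cholesky factorization of a matrix $\tilde{\mathsf L}$, with the same bound on its expected number of nonzeros. With probability at least $1-2n_V^{-\delta}$, it satisfies $\frac12\mathsf L\preceq\tilde{\mathsf L}\preceq\frac32\mathsf L$.

Let $R_0$ consist of the scalar rows of the Taylor blocks, and write $\Omega+\Psi=\Omega_0+R_0^\top R_0$. The matrix $R_0$ has $\tilde{\mathcal O}(m)$ rows, each with at most $d+2$ nonzeros. The matrix $\Omega_0$ does not couple the $d+1$ coordinates of a jet. It is diagonal on the values. On each gradient coordinate, it is an $m\times m$ matrix $S$ equal to a Laplacian with $\tilde{\mathcal O}(m)$ edges plus a positive diagonal.

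Join a new vertex to all sites, with these diagonal entries as weights, and let $\mathsf L$ be the resulting Laplacian. With $Xu=(u,-\mathbf 1^\top u)$, we have $S^{-1}=X^\top\mathsf L^+X$. Apply the cited result with $\delta=\mathcal O(L)$. By a union bound, with probability at least $1-\zeta/4$, the operator $W=\frac12X^\top\tilde{\mathsf L}^+X$ satisfies $\frac13S^{-1}\preceq W\preceq S^{-1}$ in all $d$ coordinates.

The symmetric operator $\sum_{i=0}^{l-1}(I-WS)^iW$ then lies between $(1-(2/3)^l)S^{-1}$ and $S^{-1}$. Taking $l=\mathcal O(L)$ and assembling the coordinates gives an operator $F$ with
$$(1-\theta)\Omega_0^{-1}\preceq F\preceq\Omega_0^{-1},$$
which is applied in $\tilde{\mathcal O}(dm)$ time. Define
$$Z_\Psi=(F^{-1}+R_0^\top R_0)^{-1}=F-FR_0^\top(I+R_0FR_0^\top)^{-1}R_0F.$$
The first expression gives the required inequalities. The inner matrix in the second has order $\tilde{\mathcal O}(m)$. It is formed column by column in $\tilde{\mathcal O}(dm^2)$ time and factored in $\tilde{\mathcal O}(m^3)$ time. Each later application of $Z_\Psi$ costs $\tilde{\mathcal O}(dm+m^2)$. ∎

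### A.5 Proof of Theorem 1

Set
$$\Gamma=5|\mathcal E|L^2=\tilde{\mathcal O}(m),\qquad\tau=1/\operatorname{tr}\Omega,\qquad\theta=\frac{\tau}{2\Gamma},\qquad N_\tau=N+\tau I.$$
Then $\tau I\preceq\Omega^{-1}\preceq I$ and $\theta\ge e^{-\mathcal O(L)}$. Apply Lemma 2 twice, to obtain $Z=Z_0$ and $Z_\Psi$ with $\Psi=\Gamma N_\tau^{-1}$. We condition on both applications succeeding.

Put $\Sigma'=\Sigma+Z$. By Proposition 2,
$$\Sigma\preceq\Sigma'\preceq L^{\mathcal O(1)}\Phi^2\,\Sigma. \tag{7}$$
We construct an approximate inverse of $\Sigma'$ and use it to precondition $\Sigma$.

*Step 1: an unbiased estimate supported on two sites.* Let $\iota$ place a jet in the root blocks and zeros in the Taylor blocks, so that $R^\top\iota=I$. Define
$$\alpha(u)=RZu+\iota(u-\Omega Zu).$$
Then $R^\top\alpha(u)=u$. The eigenvalues of $\Omega^{1/2}Z\Omega^{1/2}$ lie in $[1-\theta,1]$, so
$$|\alpha(u)|\le(1+\theta\|\Omega\|^{1/2})\|u\|_{\Omega^{-1}}\le2\|u\|_{\Omega^{-1}}.$$
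Draw $e\in\mathcal E$ uniformly and put $\hat u=|\mathcal E|\,R_e^\top\alpha_e(u)$. By the first half of (2),
$$\mathbb E\hat u=u,\qquad \mathbb E\|\hat u\|_K^2\le|\mathcal E|L^2|\alpha(u)|^2\le\tfrac45\Gamma\|u\|_{\Omega^{-1}}^2. \tag{8}$$
Jensen's inequality gives $K\preceq\frac45\Gamma\Omega^{-1}$. The jet $\hat u$ is supported on at most two sites, so by (3) the product $K\hat u$ costs $\mathcal O(dm)$.

*Step 2: the inner preconditioner.* Let $\Pi_0=\Gamma\Omega^{-1}+N_\tau$. Since $\frac12\Omega^{-1}\preceq Z\preceq\Omega^{-1}$, Step 1 gives $\Sigma'\preceq\Pi_0\preceq4\Gamma\Sigma'$. By the Woodbury identity,
$$\Pi_0^{-1}=N_\tau^{-1}-\Gamma N_\tau^{-1}(\Omega+\Psi)^{-1}N_\tau^{-1}.$$
Let $Q$ be the same expression with $Z_\Psi$ in place of $(\Omega+\Psi)^{-1}$. We have $(\Omega+\Psi)^{-1}\preceq N_\tau/\Gamma$ and $\Pi_0\preceq(2\Gamma/\tau)N_\tau$. Hence
$$\Pi_0^{-1}\preceq Q\preceq\Pi_0^{-1}+\theta N_\tau^{-1}\preceq2\Pi_0^{-1}.$$
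Thus $\Pi=2Q^{-1}$ satisfies
$$\Sigma'\preceq\Pi\preceq8\Gamma\Sigma',\qquad\Gamma\Omega^{-1}\preceq\Pi, \tag{9}$$
and $\Pi^{-1}$ is applied in $\tilde{\mathcal O}(dm+m^2)$ time.

*Step 3: one round halves the squared error.* To approximate $u_*=\Sigma'^{-1}b$, start from $u_0=0$ and iterate with independent draws:
$$u_{i+1}=u_i-\tfrac18\Pi^{-1}\big(K\hat u_i+(N+Z)u_i-b\big).$$
Put $\Delta_i=u_i-u_*$ and $\mathcal V_i=\|\Pi\Delta_i\|_{\Sigma'^{-1}}^2$. Then
$$\Pi\Delta_{i+1}=\Pi\Delta_i-\tfrac18\Sigma'\Delta_i-\tfrac18K(\hat u_i-u_i).$$
Given $u_i$, the vector $K(\hat u_i-u_i)$ has mean zero. Because $K\Sigma'^{-1}K\preceq K$, (8) and (9) bound its expected squared $\Sigma'^{-1}$-norm by $\|u_i\|_\Pi^2\le2\|\Delta_i\|_\Pi^2+2\|u_*\|_\Pi^2$. Expanding the square gives
$$\begin{aligned}\mathbb E[\mathcal V_{i+1}\mid u_i]&\le\mathcal V_i-\tfrac14\|\Delta_i\|_\Pi^2+\tfrac1{64}\big(\|\Delta_i\|_{\Sigma'}^2+\|u_i\|_\Pi^2\big)\\&\le\mathcal V_i-\tfrac18\|\Delta_i\|_\Pi^2+\tfrac1{32}\|u_*\|_\Pi^2.\end{aligned}$$
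By (9), $\mathcal V_0\le8\Gamma\|u_*\|_\Pi^2$. Sum over $0\le i<256\Gamma$, and let $\bar u$ be the average of these iterates. By convexity,
$$\mathbb E\|\bar u-u_*\|_\Pi^2\le\Big(\frac{64\Gamma}{256\Gamma}+\frac14\Big)\|u_*\|_\Pi^2=\tfrac12\|u_*\|_\Pi^2.$$
The round takes $\tilde{\mathcal O}(dm^2+m^3)$ time, including the computation of the residual $b-\Sigma'\bar u$.

*Step 4: a fixed symmetric preconditioner.* Run $l$ rounds, each on the previous residual, and add their outputs. Once the random blocks are drawn, the result is $Yb$ for a matrix $Y$ that does not depend on $b$. Step 3 and (9) give
$$\mathbb E\|Y\Sigma'u-u\|_{\Sigma'}^2\le8\Gamma\,2^{-l}\|u\|_{\Sigma'}^2\qquad\text{for every }u.$$
Summing over a $\Sigma'$-orthonormal basis,
$$\mathbb E\|\Sigma'^{1/2}Y\Sigma'^{1/2}-I\|_F^2\le8\Gamma m(d+1)2^{-l}.$$
For a suitable $l=\mathcal O(L)$, Markov's inequality shows that this norm is at most $1/2$ with probability at least $1-\zeta/2$. In that event, $\bar Y=(Y+Y^\top)/2$ satisfies $\frac12\Sigma'^{-1}\preceq\bar Y\preceq\frac32\Sigma'^{-1}$.

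The map $Y$ is a composition of linear updates of four jets: the residual, the iterate, its running sum, and the accumulated output. Each update is built from $Q$, $Z$, $N$, $\Omega$, $R_e$ and $KR_e^\top$, with one product by $K$ per round. The transpose of each of these operators has the same cost as the operator. We can therefore apply $Y^\top$ by running the transposed updates in reverse order. Beyond these operators and a constant number of jets, only the $\tilde{\mathcal O}(m)$ sampled indices are stored.

*Step 5: part (a).* By (7), the eigenvalues of $\bar Y\Sigma$ have ratio at most $\varkappa=L^{\mathcal O(1)}\Phi^2$. After $i$ steps from zero, preconditioned conjugate gradients has relative $\Sigma$-norm error at most $2\big((\sqrt\varkappa-1)/(\sqrt\varkappa+1)\big)^i$ [18]. So $\tilde{\mathcal O}(\Phi\log(1/\varepsilon))$ steps suffice, and each costs $\tilde{\mathcal O}(dm^2+m^3)$. The total failure probability is at most $\zeta$.

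*Step 6: part (b).* Let $z$ be the observed jet, $b=\operatorname{Cov}(z,y_0)$, $u=\Sigma^{-1}b$ and $V=\operatorname{Var}(y_0\mid z)$. Then $\|u\|_\Sigma^2\le\operatorname{Var}f(x_0)=1$.

We claim that $V\ge e^{-\mathcal O(L)}$. If $h\le h_0$, the proof of Lemma 3 applies to the noise-free jet covariance at all $m+1$ inputs. Its least eigenvalue is a lower bound for $V$. Otherwise $\sigma^2\ge h^{2\nu-2}$, and
$$bb^\top\preceq K\preceq\frac{\|K\|}{\|K\|+\sigma^2}\,\Sigma.$$
This gives $V\ge1-b^\top\Sigma^{-1}b\ge\sigma^2/(\|K\|+\sigma^2)$. Since $\|K\|=\mathcal O(m)$, the claim follows.

Apply part (a) with tolerance $e^{-\mathcal O(L)}\sqrt\varepsilon$, chosen so that $\|\tilde u-u\|_\Sigma^2\le2\varepsilon V$. Let $w_a=\tilde u_a^1$. Then $\tilde u^\top z$ is a linear function of $(y,\tilde q)$, so
$$\tilde V:=\operatorname{Var}(y_0\mid y,\tilde q)\le\mathbb E(y_0-\tilde u^\top z)^2=V+\|\tilde u-u\|_\Sigma^2\le(1+2\varepsilon)V.$$
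The two conditional means differ by $\tilde V-V$ in mean square. As in [2], the Gaussian KL formula therefore gives
$$\mathbb E\,\mathrm{KL}\big(p(y_0\mid y,g)\,\|\,p(y_0\mid y,\tilde q)\big)=\tfrac12\log(\tilde V/V)\le\varepsilon.$$

Finally, discard any zero directions. By (3), the covariance of $(y_0,y,\tilde q)$ is assembled in $\mathcal O(dm^2)$ time. It has order at most $2m+1$, so the conditional mean and variance take a further $\mathcal O(m^3)$ time. ∎
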